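# A Forward-Pass Proof for the Random Conjugate Kernel and Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang (2021) found the exact laws and the large-depth limits of the diagonal Conjugate Kernel (CK) and the layerwise Neural Tangent Kernel (NTK) of Gaussian ReLU networks, both feedforward and residual. We give a short, self-contained proof of all nine of their theorems. We differentiate the network in an independent Gaussian direction and compute the characteristic function of the result in two ways. This identifies the NTK, in law, with a variance that is computed from input to output. A sign change at a single neuron shows that this variance propagates by the same rule as the CK. The argument covers weights and biases in both architectures, at every width and depth. It needs no backward pass, tensor diagrams, path counting or decoupling theorem for the Jacobian.

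## 1. Introduction

Two kernels describe a neural network at the start of training. The CK governs the training of the last layer, and the NTK (Jacot et al., 2018) governs the training of all parameters. At finite width both are random, and their fluctuations accumulate with depth.

Hu and Huang (2021) determined these fluctuations on the diagonal. Their central theorem says that the NTK of any one weight matrix of a feedforward ReLU network has the law of the CK, up to a constant factor. This law becomes log-normal when depth and width grow in proportion. For residual networks they obtained exact product laws, and limits as the number of branches grows at fixed width.

The CK is easy to analyze because each layer applies fresh weights to a vector that is already known. The difficulty with the NTK is that backpropagation visits the layers in reverse, so it meets ReLU gates that depend on weights it has not yet reached. We avoid this by staying in the order in which the network is evaluated. The proof has three steps.

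- **One neuron.** A ReLU gate is a fair coin, independent of the magnitude of the signal or tangent that it multiplies (Lemma 1). Signals and tangents therefore obey one scalar recursion (Lemma 2).
- **One identity.** The NTK has the law of the conditional variance of a Gaussian directional derivative, given all layers but the last (Lemma 3). Every exact law follows.
- **One limit.** A central limit theorem for products gives the limits for both architectures (Lemma 4).

Beyond elementary probability, we use only the uniqueness theorem for Laplace transforms and Lyapunov's central limit theorem. The results in Sections 4 and 5 are due to Hu and Huang and keep their numbering. Our contribution is the proof in Section 6.

## 2. Related Works

**The Original Proof** Hu and Huang insert an independent Gaussian matrix into a tensor diagram and use Isserlis' theorem to match the moments of the NTK and CK. Carleman's condition then gives equality in law for one hidden layer. For deeper networks, their Section 6 refers to a separate backward construction in a supplement, which we have not consulted. Our Gaussian direction is their auxiliary matrix. Using it inside a characteristic function removes both the pairing calculation and the moment problem, so no second argument is needed. Earlier, Littwin et al. (2020) compared second and fourth moments of gradient norms with those of a network from which the bypassing connections have been removed.

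**Decoupling the Gates** The shortest other route we know starts from a theorem that replaces all gates in a feedforward Jacobian by independent Bernoulli variables. Hanin & Nica (2019, Proposition 2) prove such a theorem by conjugating all the weights with random signs. Versions that randomize the gate at zero appear in Bartlett et al. (2021, Section 2) and Dirksen et al. (2025, Section 2.3). After proving it, one still has to factor the parameter gradient, run a backward norm recursion, join it to the forward one, and treat the skip connections. We borrow the sign symmetry from these works, but only for one neuron, and we need none of these further steps.

The product law for a Jacobian applied to a fixed vector, which is the basic case of Lemma 2, is also known. See Hanin et al. (2021, Proposition 6.2), who credit Hanin (2018) and Allen-Zhu et al. (2019). We prove what we need of it.

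**Random Directions and Log-Normal Limits** Random directional derivatives are familiar as gradient estimators (Baydin et al., 2022). It is classical that a Gaussian scale mixture determines its mixing law. Lemma 3 combines these two ideas, and we have not seen it used to find the law of the NTK. Log-normal limits appear in Hanin & Nica (2019), and related limits for other residual architectures appear in Li et al. (2021) and Hayou (2022). Lemma 4 is a standard argument, included for completeness.

## 3. Preliminary

**Feedforward Networks** Fix an input $x_0\neq0$ and constants $\sigma_k>0$. Set
$$y_k=\sigma_kW_kx_{k-1}+b_k\in\mathbb R^{n_k}\quad(1\le k\le d),\qquad x_k=\mathrm{ReLU}(y_k)\quad(1\le k<d).$$
The output is $f=y_d$, and $n_d=1$ whenever we discuss its NTK. At initialization the weight entries are independent $\mathcal N(0,1)$ variables and the biases are zero.

**Residual Networks** For $0\le i<m$, branch $i$ is a feedforward network of depth $d_i$ with input $x_i\in\mathbb R^n$ and output $y_{i,d_i}\in\mathbb R^n$. Its variables carry an extra first index $i$. The whole network is
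$$x_{i+1}=x_i+y_{i,d_i},\qquad f=\sigma_{out}W_{out}x_m\in\mathbb R,$$
with the same initialization.

**Kernels** We only consider diagonal entries and omit the arguments $(x_0,x_0)$. The CK is $\Sigma=\|x_{d-1}\|^2$ for a feedforward network and $\Sigma=\|x_m\|^2$ for a residual network. The output CK of a feedforward network is $\Sigma'=\|y_d\|^2$. For a weight matrix or bias vector $\theta$, put $K_\theta=\|\nabla_\theta f\|^2$. The total NTK is $K=\sum_\theta K_\theta$.

Derivatives are defined by the chain rule, with a diagonal gate $D$ as the derivative of ReLU at $y$. Its $a$-th entry is
$$\delta_a=\mathbf 1\{y_a>0\}+\varepsilon_a\mathbf 1\{y_a=0\},$$
where the $\varepsilon_a\in\{0,1\}$ are independent fair coins. This is Hu and Huang's convention. Note that $\mathrm{ReLU}(y)=Dy$.

**Gaussian Factors** Let $v_k\sim\mathcal N(0,I_{n_k})$ be independent of each other and of the network. Define
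$$\rho_k=\|\mathrm{ReLU}(v_k)\|,\qquad R_j=\prod_{k=j}^{d-1}\sigma_{k+1}\rho_k.$$
Empty products equal $1$. Conditioning on the signs of $v_k$ gives
$$\mathbf E\rho_k^{2r}=G_2(n_k,r),\qquad G_2(n,r)=2^{-n}\sum_{l=0}^n\binom nl\prod_{t=0}^{r-1}(l+2t).$$
Here and below $r$ is a positive integer, on which implied constants may depend.

**Log-Normal Distribution** We write $L(\beta)$ for $e^Z$ with $Z\sim\mathcal N(-\beta/2,\beta)$, independent of all other variables. Equality and convergence in law are written $\overset d=$ and $\Rightarrow$. In limits, $\|x_0\|$ and $\sigma_{out}$ are fixed, and the limiting constants are finite.

## 4. Feedforward Networks

Put $c=\prod_{k=1}^{d-1}(\sigma_k^2n_k/2)$ and $\beta=\sum_{k=1}^{d-1}5/n_k$.

**Theorem 1** (Law of the CK).
$$\Sigma\overset d=\|x_0\|^2\prod_{k=1}^{d-1}\sigma_k^2\rho_k^2,\qquad \Sigma'\overset d=\|x_0\|^2\sigma_d^2\|v_d\|^2\prod_{k=1}^{d-1}\sigma_k^2\rho_k^2.$$

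**Corollary 1** (Moments of the CK).
$$\mathbf E\Sigma^r=\|x_0\|^{2r}\prod_{k=1}^{d-1}\sigma_k^{2r}G_2(n_k,r)=\|x_0\|^{2r}c^r\exp\Big(\tbinom r2\beta+O\Big(\sum_{k=1}^{d-1}n_k^{-2}\Big)\Big).$$

**Theorem 2** (Limit of the CK). *If $\min_{1\le k<d}n_k\to\infty$, $c\to\hat c$ and $\beta\to\hat\beta$, then $\Sigma\Rightarrow\|x_0\|^2\hat c\,L(\hat\beta)$.*

**Theorem 3** (Weights). *For $1\le i\le d$, we have $K_{W_i}\overset d=\sigma_d^2\Sigma$.*

Corollary 1 and Theorem 2 therefore apply to $K_{W_i}/\sigma_d^2$ as well.

**Theorem 4** (Biases). *For $1\le i\le d$, we have $K_{b_i}\overset d=R_i^2$. With $c'=\prod_{k=i}^{d-1}(\sigma_{k+1}^2n_k/2)$ and $\beta'=\sum_{k=i}^{d-1}5/n_k$,*
$$\mathbf EK_{b_i}^r=\prod_{k=i}^{d-1}\sigma_{k+1}^{2r}G_2(n_k,r)=(c')^r\exp\Big(\tbinom r2\beta'+O\Big(\sum_{k=i}^{d-1}n_k^{-2}\Big)\Big).$$
*If $\min_{i\le k<d}n_k\to\infty$, $c'\to\hat c$ and $\beta'\to\hat\beta$, then $K_{b_i}\Rightarrow\hat c\,L(\hat\beta)$.*

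**Corollary 2** (Total NTK).
$$\frac{\mathbf EK^r}{(\mathbf EK)^r}\le\exp\Big(\tbinom r2\beta+O\Big(\sum_{k=1}^{d-1}n_k^{-2}\Big)\Big).$$

## 5. Residual Networks

Take independent Gaussian factors $v_{i,k}$ for all branches, and define $\rho_{i,k}$ and $R_{i,j}$ from them as before. Fix a unit vector $e\in\mathbb R^n$. For a set $S$ of branches, define
$$V'_{i,j}=R_{i,j}v_{i,d_i},\qquad V_i=\sigma_{i,1}V'_{i,1},\qquad P_S=\prod_{s\in S}\|e+V_s\|^2.$$
Also put
$$c_i=\mathbf E\|V_i\|^2=2\prod_{k=1}^{d_i}\frac{\sigma_{i,k}^2n_{i,k}}2,\qquad \beta_i=\frac2n+\sum_{k=1}^{d_i-1}\frac5{n_{i,k}}.$$
The limit theorems use the following condition on $S$, along a sequence of networks:
$$\max_{s\in S}c_s\to0,\qquad\sum_{s\in S}c_s\to\hat c,\qquad\max_{s\in S}\beta_s=O(1),\qquad\frac4n\to\hat\beta.\tag{A}$$
The width $n$ may stay fixed. In Corollaries 3 and 4, implied constants may also depend on upper bounds for $\max_i c_i$ and $\max_i\beta_i$.

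**Theorem 5** (Law of the CK). $\Sigma\overset d=\|x_0\|^2P_{\{0,\dots,m-1\}}$.

**Corollary 3** (Moments of the CK).
$$\mathbf E\Sigma^r=\|x_0\|^{2r}\exp\Big(\Big(r+\tfrac4n\tbinom r2\Big)\sum_ic_i+O\Big(\sum_ic_i^2\Big)\Big).$$

**Theorem 6** (Limit of the CK). *If the set of all branches satisfies (A), then $\Sigma\Rightarrow\|x_0\|^2e^{\hat c}L(\hat\beta\hat c)$.*

**Theorem 7** (Weights and biases). *For $0\le i<m$ and $1\le j\le d_i$,*
$$K_{W_{i,j}}\overset d=\sigma_{out}^2\|x_0\|^2\|V_i\|^2P_{\{s\ne i\}},\qquad K_{b_{i,j}}\overset d=\sigma_{out}^2\|V'_{i,j}\|^2P_{\{s>i\}}.$$

**Theorem 8** (Limit for weights). *If $S=\{s\ne i\}$ satisfies (A), then $P_S\Rightarrow e^{\hat c}L(\hat\beta\hat c)$. In particular, for a given branch $i$,*
$$K_{W_{i,j}}\Rightarrow\sigma_{out}^2\|x_0\|^2e^{\hat c}L(\hat\beta\hat c)\,\Sigma'_i,$$
*where $\Sigma'_i$ is the output CK of a copy of that branch on a unit input.*

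**Theorem 9** (Limit for biases). *If $S=\{s>i\}$ satisfies (A), then $P_S\Rightarrow e^{\hat c}L(\hat\beta\hat c)$. In particular, for a given branch $i$ and layer $j$,*
$$K_{b_{i,j}}\Rightarrow\sigma_{out}^2e^{\hat c}L(\hat\beta\hat c)\,\Sigma'_{i,j},$$
*where $\Sigma'_{i,j}$ is the output CK of a copy of that branch with zero input and a standard Gaussian bias in layer $j$.*

**Corollary 4** (Total NTK).
$$\frac{\mathbf EK^r}{(\mathbf EK)^r}\le\exp\Big(\tbinom r2\Big(\max_i\beta_i+\frac4n\sum_ic_i\Big)+O\Big(\sum_i\sum_{j=1}^{d_i}n_{i,j}^{-2}+\sum_ic_i^2\Big)\Big).$$

**Remark.** Hu and Huang omit the input norm in Corollary 3 and Theorems 6 and 8, which amounts to taking a unit input. They also write the moment errors outside the exponential. That form follows from ours when the exponents are bounded.

## 6. Proofs

Fix one weight matrix or bias vector $\theta$. Let $\dot\theta$ be an independent standard Gaussian array of the same shape.

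Order the layers as they are evaluated. Attach to each layer its weights and its coins, and attach $\dot\theta$ to the layer of $\theta$. The *past* of a layer consists of the variables attached to earlier layers. In a statement made "given the past", the symbol $\sim$ denotes equality of conditional laws, with the Gaussian factors on the right independent of the past.

### 6.1. Conjugate Kernel

Consider a layer $y=\sigma Wx$, and let $p$ be any vector determined by its past. A *probe* at this layer is a vector $u$ of one of three forms, each with a *scale* $\tau$:

| Probe $u$ | Scale $\tau$ | Available |
|---|---|---|
| $\sigma Wp$ | $\sigma\lVert p\rVert$ | at every layer |
| $\sigma\dot\theta p$ | $\sigma\lVert p\rVert$ | if $\theta$ is the layer's weight matrix |
| $\dot\theta$ | $1$ | if $\theta$ is the layer's bias |

In each case, given the past, $u\sim\tau v$ for a standard Gaussian vector $v$.

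**Lemma 1** (One gate). *For a probe at a layer with gate $D$, given the past, $\|Du\|\sim\tau\|\mathrm{ReLU}(v)\|$.*

*Proof.* Condition on the past. The pair $(\delta_a,u_a)$ depends only on the coin $\varepsilon_a$ and on row $a$ of the Gaussian arrays attached to the layer. Different neurons are therefore independent.

Negate row $a$ of these arrays and replace $\varepsilon_a$ by $1-\varepsilon_a$. This preserves their joint law, leaves $|u_a|$ unchanged, and turns $\delta_a$ into $1-\delta_a$. Hence $\delta_a$ is a fair coin independent of $|u_a|$. So
$$\delta_a|u_a|\sim\mathbf 1\{v_a>0\}\,\tau|v_a|=\tau\,\mathrm{ReLU}(v_a).\qquad\square$$

**Lemma 2** (Propagation). *In a feedforward network or a single branch, let $u_j$ be a probe of scale $\tau_j$ at layer $j$. Set*
$$u_{k+1}=\sigma_{k+1}W_{k+1}D_ku_k\qquad(j\le k<d).\tag{1}$$
*Then $u_d$ is a probe. Given the past of layer $j$, its scale satisfies $\tau_d\sim\tau_jR_j$, and $u_d\sim\tau_jR_jv_d$.*

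*Proof.* The vector $u_{k+1}$ is a probe of scale $\tau_{k+1}=\sigma_{k+1}\|D_ku_k\|$. By Lemma 1, given the past of layer $k$, we have $\tau_{k+1}\sim\tau_k\sigma_{k+1}\rho_k$. Successive conditioning gives the product with independent factors. Finally, $u_d\sim\tau_dv_d$ given the past of layer $d$. $\square$

We never divide by a norm, so layers whose activations all vanish need no separate treatment.

**Proof of Theorem 1.** The preactivations $u_k=y_k$ satisfy (1), with $\tau_1=\sigma_1\|x_0\|$, $\tau_d^2=\sigma_d^2\Sigma$ and $\|u_d\|^2=\Sigma'$. Apply Lemma 2. $\square$

### 6.2. Neural Tangent Kernel

Let a dot denote the derivative with respect to $\theta$ in the direction $\dot\theta$. By the chain rule, $\dot y$ vanishes before the layer of $\theta$. At that layer it equals $\sigma\dot\theta x$ for a weight and $\dot\theta$ for a bias. At every later layer it equals $\sigma W\dot x$, where $\dot x$ is determined by the past.

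In both architectures, then, $\dot f$ is a probe at the output layer. Call its scale $\tau_f$.

**Lemma 3** (The NTK as a forward variance). $K_\theta\overset d=\tau_f^2$.

*Proof.* Given all the weights and coins, $\dot f=\langle\nabla_\theta f,\dot\theta\rangle$ has law $\mathcal N(0,K_\theta)$. Given instead the past of the output layer, it has law $\mathcal N(0,\tau_f^2)$. Thus, for every real $t$,
$$\mathbf E\,e^{-t^2K_\theta/2}=\mathbf E\,e^{\mathrm it\dot f}=\mathbf E\,e^{-t^2\tau_f^2/2}.$$
Nonnegative random variables with the same Laplace transform have the same law. $\square$

**Proof of Theorem 3 and the law in Theorem 4.** Let $\theta$ belong to layer $i$. From that layer on, both $y_k$ and $\dot y_k$ satisfy (1).

If $\theta=W_i$, the probes $y_i$ and $\dot y_i$ have the same scale $\sigma_i\|x_{i-1}\|$. By Lemma 2 their final scales have the same law, that is, $\tau_f^2\overset d=\sigma_d^2\Sigma$.

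If $\theta=b_i$, the probe $\dot y_i$ has scale $1$, so $\tau_f\overset d=R_i$. In both cases Lemma 3 finishes the proof. $\square$

### 6.3. Residual Network

**Proof of Theorems 5 and 7.** Let $p\in\mathbb R^n$ be determined by the past of the first layer of branch $s$. Start (1) in that branch from $u_1=\sigma_{s,1}W_{s,1}p$, and call the final vector $J_sp$. Given that past, Lemma 2 yields $J_sp\sim\|p\|V_s$. Since the law of $V_s$ is orthogonally invariant,
$$\|p+J_sp\|\sim\|p\|\,\|e+V_s\|.\tag{2}$$
The signal satisfies $x_{s+1}=x_s+J_sx_s$. Iterating (2) gives
$$\|x_i\|^2\overset d=\|x_0\|^2P_{\{s<i\}}.\tag{3}$$
The case $i=m$ is Theorem 5.

Now let $\theta$ belong to layer $j$ of branch $i$. For $s>i$ the tangent satisfies the same recursion, $\dot x_{s+1}=\dot x_s+J_s\dot x_s$. Since $\tau_f=\sigma_{out}\|\dot x_m\|$, Lemma 3 and (2) give
$$K_\theta\overset d=\sigma_{out}^2\|\dot x_{i+1}\|^2P_{\{s>i\}},\tag{4}$$
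with independent factors. Also $\dot x_i=0$, so $\dot x_{i+1}=\dot y_{i,d_i}$.

If $\theta=W_{i,j}$, the probes $\dot y_{i,j}$ and $y_{i,j}$ have the same scale. Lemma 2 gives $\dot y_{i,d_i}\overset d=y_{i,d_i}\overset d=\|x_i\|V_i$.

If $\theta=b_{i,j}$, the scale is $1$, and Lemma 2 gives $\dot y_{i,d_i}\overset d=V'_{i,j}$. Substituting into (4) and using (3) proves Theorem 7. $\square$

This proves all the exact laws. What remains concerns only products of independent scalars.

### 6.4. Limiting Distributions

**Lemma 4** (Products). *Consider a triangular array whose rows consist of independent variables $Y_k\ge-1$ with $\mathbf EY_k\ge0$. Suppose that*
$$\sum_k\mathbf EY_k\to a,\qquad\sum_k\mathbf EY_k^2\to b,\qquad\sum_k\mathbf EY_k^4\to0.$$
*Then $\prod_k(1+Y_k)\Rightarrow e^aL(b)$.*

*Proof.* The last hypothesis gives $\max_k\mathbf EY_k\to0$. Hence $\sum(\mathbf EY_k)^2\to0$ and $\sum\mathrm{Var}\,Y_k\to b$. Moreover, $\sum\mathbf E(Y_k-\mathbf EY_k)^4\le16\sum\mathbf EY_k^4\to0$. Lyapunov's theorem, or Chebyshev's inequality if $b=0$, gives $\sum Y_k\Rightarrow\mathcal N(a,b)$.

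By Chebyshev's and Markov's inequalities, the last hypothesis also gives $\sum Y_k^2\to b$ and $\max|Y_k|\to0$ in probability. When $\max|Y_k|\le1/2$, all factors are positive and
$$\Big|\log\prod(1+Y_k)-\sum Y_k+\tfrac12\sum Y_k^2\Big|\le\max|Y_k|\sum Y_k^2.$$
The right side tends to zero in probability, and the claim follows. $\square$

We check the hypotheses for the two kinds of factor.

**Layer factors.** Let $M$ be the average of $l$ independent copies of a nonnegative variable with mean $1$, variance $\gamma$ and all moments finite. Then
$$\mathbf E(M-1)^2=\frac\gamma l,\qquad\mathbf E(M-1)^4=O(l^{-2}),\qquad\mathbf EM^r=\exp\Big(\tbinom r2\frac\gamma l+O(l^{-2})\Big).\tag{5}$$
The first two are the usual formulas for independent sums. For the third, expand $M^r$ as an average over $r$-tuples of indices. Tuples with distinct indices have expectation $1$. Tuples with exactly one coinciding pair have expectation $1+\gamma$ and proportion $\binom r2/l+O(l^{-2})$. The others have bounded expectation and proportion $O(l^{-2})$. Thus $1\le\mathbf EM^r=1+\binom r2\gamma/l+O(l^{-2})$, and we take logarithms.

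A standard Gaussian has fourth moment $3$. So (5) applies to $2\rho_k^2/n_k$ with $\gamma=5$, and to $\|v_k\|^2/n_k$ with $\gamma=2$.

**Proof of Theorem 2 and the limit in Theorem 4.** Put $Y_k=2\rho_k^2/n_k-1$. The exact laws read
$$\Sigma\overset d=\|x_0\|^2c\prod_{k=1}^{d-1}(1+Y_k),\qquad K_{b_i}\overset d=c'\prod_{k=i}^{d-1}(1+Y_k).$$
Over either range, $\sum n_k^{-2}\le(\min n_k)^{-1}\sum n_k^{-1}\to0$. By (5), Lemma 4 applies with $a=0$ and $b=\hat\beta$. $\square$

**Branch factors.** Suppose that $c_s$ and $\beta_s$ are bounded. Independence and (5) give
$$\mathbf E\|V_s\|^{2r}=c_s^re^{O(\beta_s)}=O(c_s^r).$$
Put
$$Y_s=\|e+V_s\|^2-1=2\langle e,V_s\rangle+\|V_s\|^2.$$
When a fixed polynomial in $Y_s$ is expanded, the terms of odd degree in $V_s$ have mean zero. The terms of even degree at least four have mean $O(c_s^2)$. Orthogonal invariance gives $\mathbf E\langle e,V_s\rangle^2=c_s/n$. Therefore
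$$\mathbf EY_s=c_s,\qquad\mathbf EY_s^2=\frac{4c_s}n+O(c_s^2),\qquad\mathbf EY_s^4=O(c_s^2),\tag{6}$$
$$1\le\mathbf E(1+Y_s)^r=1+\Big(r+\tfrac4n\tbinom r2\Big)c_s+O(c_s^2).\tag{7}$$

**Proof of Theorems 6, 8 and 9.** Under (A), we have $\sum_Sc_s^2\le(\max_Sc_s)\sum_Sc_s\to0$. By (6), Lemma 4 applies with $a=\hat c$ and $b=\hat\beta\hat c$. Hence $P_S\Rightarrow e^{\hat c}L(\hat\beta\hat c)$.

Insert this limit into Theorems 5 and 7, whose factors are independent. Theorem 1 identifies the law of $\|V_i\|^2$ with that of $\Sigma'_i$. In the network defining $\Sigma'_{i,j}$, the preactivation at layer $j$ is standard Gaussian, so its activation has norm distributed as $\rho_{i,j}$. Theorem 1, applied conditionally to the later layers, gives $\Sigma'_{i,j}\overset d=\|V'_{i,j}\|^2$. For $j=d_i$ this identity is immediate. $\square$

### 6.5. Moments

Corollary 1 and the moments in Theorem 4 follow from the exact laws, independence and (5). Corollary 3 follows in the same way, by taking logarithms in (7).

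For Corollaries 2 and 4, write $Q(X)=\mathbf EX^r/(\mathbf EX)^r$. Minkowski's inequality gives
$$(\mathbf EK^r)^{1/r}\le\sum_\theta Q(K_\theta)^{1/r}\,\mathbf EK_\theta,\qquad\text{so}\qquad Q(K)\le\max_\theta Q(K_\theta).$$
The ratio $Q$ is at least $1$, is unchanged by scaling, and is multiplicative over independent factors.

In a feedforward network, each $K_\theta$ is in law a constant times a subproduct of $\prod_{k=1}^{d-1}\rho_k^2$. Thus (5) gives Corollary 2.

In a residual network, each $K_\theta$, including $K_{W_{out}}=\sigma_{out}^2\Sigma$, is in law a constant times a subproduct of
$$\|v_{i,d_i}\|^2\prod_{k=1}^{d_i-1}\rho_{i,k}^2\prod_{s=0}^{m-1}(1+Y_s)$$
for some $i$, with all the factors taken independent. By (7), $\log Q(1+Y_s)=\binom r2\,4c_s/n+O(c_s^2)$. Together with (5), this gives Corollary 4. $\square$

## 7. Conclusion

The CK and the layerwise NTK have matching laws because a signal and a Gaussian tangent pass through a ReLU layer by the same scalar rule. A weight perturbation starts at the scale of the signal, and a bias perturbation starts at scale one. In a residual network, the skip connection around the perturbed branch carries no tangent, which explains the feedforward factor in the limit.

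As in Hu and Huang's work, the exact and limiting NTK laws here concern one weight matrix or bias vector at one input. For the total NTK we recover their moment bounds. We make no claim about its limiting law or about off-diagonal entries.

## References

Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Bartlett, P. L., Bubeck, S., and Cherapanamjeri, Y. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.

Baydin, A. G., Pearlmutter, B. A., Syme, D., Wood, F., and Torr, P. Gradients without backpropagation. arXiv:2202.08587, 2022.

Dirksen, S., Finke, P., Geuchen, P., Stöger, D., and Voigtlaender, F. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025, revised version.

Hanin, B. Which neural net architectures give rise to exploding and vanishing gradients? *NeurIPS*, 2018.

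Hanin, B., Jeong, R., and Rolnick, D. Deep ReLU networks preserve expected length. arXiv:2102.10492, 2021.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2019. arXiv:1812.05994.

Hayou, S. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688, 2022.

Hu, Z. and Huang, H. On the random conjugate kernel and neural tangent kernel. *ICML*, PMLR 139:4359–4368, 2021.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Li, M. B., Nica, M., and Roy, D. M. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. arXiv:2106.04013, 2021.

Littwin, E., Galanti, T., and Wolf, L. On random kernels of residual architectures. arXiv:2001.10460, 2020.
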